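# Brownian Schrödinger bridges with spatio-temporal sources and sinks: The noiseless limit for data of finite entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Schrödinger bridge is the most likely evolution of diffusing particles that agrees with observed marginals. Eldesoukey, Movilla Miangolarra and Georgiou extended it to particles whose killing is recorded in space and time, and asked what remains when the noise vanishes. We answer this for a Brownian prior in $\mathbb R^n$, and we also allow particles to be created with a prescribed spatio-temporal density. Creation makes the limiting transport problem degenerate: the data determine the flow of mass, but not which particle is killed where. We prove that the bridges converge nevertheless. The limit is the unique optimal transport in which the particles of the flow are killed at a rate depending only on time and position. Densities and feedback controls converge strongly, the control energy converges at rate $O(\varepsilon)$ in the noise variance $\varepsilon$, and the limit does not depend on the prior killing rate. We assume that the data are densities with finite entropy and first moments, that the problem is feasible, and that the population does not die out inside the time window. The densities may overlap arbitrarily and need not be continuous.

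## I. Introduction

In 1931, Schrödinger asked how a cloud of Brownian particles most probably moved between two observed distributions [1]. His question is also one of minimum-energy stochastic control [2]. When the noise tends to zero, its solution becomes the optimal transport for the quadratic cost [3], [4]. That transport is unique, so the limit is identified by its optimality alone.

Bridges for particles that may vanish were developed in [5]. Eldesoukey, Movilla Miangolarra and Georgiou [6] then prescribed the joint density of the time and place of killing; see [7] for related constraints. Their solution consists of a feedback drift and a feedback killing rate. They closed by proposing the study of its noiseless limit and of the corresponding transport theory.

The present work carries this out for a Brownian prior, with spatio-temporal data at both ends of a particle's life. Besides the initial density and the density of killing, we prescribe a density of creation. This describes sediment that is both lifted and deposited, or agents that both enter and leave service. Without creation we recover the problem of [6], whose noiseless version has a unique solution.

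With creation, optimality no longer identifies the limit. Particles of different ages travel together along a line in space-time, and any of them can meet the demand at a given point at no extra cost. One may remove the oldest first, or the youngest, or cancel creation against killing on the spot. Each bridge kills without regard to age, but this property need not survive a weak limit, since a particle's age could be encoded in its microscopic position. For singular data this does happen (Section V). Our main result, Theorem 2, shows that it never happens for feasible densities of finite entropy and first moment with a nonvanishing population. Their bridges converge to the memoryless optimal transport.

This is a selection theorem for entropic regularization, and such limits can fail to exist in general [8]. For the distance cost on the line, selection was studied by Di Marino and Louet [9] and settled by Ley [10]. The limit there is a coupling of Kellerer [11], which is also the one that we find along each line. In higher dimensions, Nutz and Zhong [12] proved selection for the Euclidean distance, for Lipschitz densities with disjoint compact supports; see also [13], [14]. The overlapping case of that problem is listed as open in [10]. Our cost is different, and neither result contains the other. It has the same degeneracy along rays, but it is infinite backward in time and singular on the diagonal, which overlapping data do not let us avoid.

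We do not expand the optimal entropy in $\varepsilon$. Instead, we show that particles end within $O(\sqrt\varepsilon)$ of their rays, magnify the bridge at that scale around a random ray, and prove that the resulting stationary coupling is translation invariant. Several ingredients have earlier sources. The ray decomposition follows [15], and the space-time view of transport appears in [16]. Averaging forward and backward drifts is Nelson's idea [17]. The contact sets in Lemma 2 are modeled on those of elliptic theory [18]. Passing a product form to the limit on rectangles is a step in [10], and we use the mass-transport principle for stationary random measures [19].

Section II formulates the problem and its Schrödinger system. Section III solves the noiseless problem, and Section IV proves convergence. Section V gives examples.

## II. Problem Formulation

Let $\mathcal D=[0,1]\times\mathbb R^n$, with points $p=(s,x)$ and $q=(t,z)$, and let $\lambda=(\delta_0+ds)\otimes dx$. A particle is created at $\mathsf p=(S,X_S)$ and moves until a time $T$. If $T<1$ it is killed, and we put $\mathsf q=(T,X_T)$. If $T=1$ it survives, and we put $\mathsf q=\diamond$, an isolated extra point with time coordinate $1$. Paths are extended by constants outside $[S,T]$, so that laws live on $[0,1]^2\times C([0,1],\mathbb R^n)$.

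The data are an initial density $\rho_0$, a creation density $Q^+$ and a killing density $Q^-$. We write
$$\mu=\rho_0(x)\,\delta_0(ds)\,dx+Q^+(s,x)\,ds\,dx,\qquad \nu=Q^-(t,z)\,dt\,dz,$$
and normalize $\mu$ to have mass one. The population at time $t$ is $N(t)=(\mu-\nu)([0,t]\times\mathbb R^n)$.

Under the prior $\mathbf R^\varepsilon$, $0<\varepsilon\le1$, a particle is created according to $\mu$, follows $dX_t=\sqrt\varepsilon\,dW_t$, and is killed at a bounded continuous rate $V(t,x)>0$.

**Problem 1.** Determine
$$\mathbf P^\varepsilon:=\arg\min\ \mathbb D(\mathbf P\,\|\,\mathbf R^\varepsilon)\quad\text{subject to}\quad \mathsf p\sim\mu,\quad \mathsf q\sim\nu+N(1)\delta_\diamond ,$$
where $\mathbb D$ is relative entropy.

The case $Q^+=0$ is the problem of [6] for this prior. We make the following assumptions throughout.

- **(A1)** $\mu$ and $\nu$ have finite first moments, and $\rho_0\log^+\rho_0$ and $Q^\pm\log^+Q^\pm$ are integrable.
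- **(A2)** $N(t)>0$ for $0<t<1$.
- **(A3)** For some $\varepsilon$, some admissible law has finite relative entropy.

Constants $C$ may depend on $n$, $V$ and the data, but not on $\varepsilon$.

Define the action
$$c(p,q)=\frac{|z-x|^2}{2(t-s)}\qquad(s<t),$$
with $c(p,p)=c(p,\diamond)=0$ and $c=+\infty$ otherwise. It is lower semicontinuous and satisfies the triangle inequality on $\mathcal D$. The transition kernel of the prior is
$$r(p,q)=\frac{e^{-c(p,q)/\varepsilon}}{(2\pi\varepsilon(t-s))^{n/2}}\,\mathbb E\,e^{-\int_s^tV},\qquad r(p,\diamond)=\mathbb E\,e^{-\int_s^1V}.\tag{1}$$
The first expectation is over the Brownian bridge from $p$ to $q$, and the second over the free path from $p$. Both lie in $[e^{-\|V\|_\infty},1]$.

Since $c$ has an exponential moment under the prior, it is integrable under any law of finite relative entropy. By (1), (A3) then holds for every $\varepsilon$, and $\mathbf P^\varepsilon$ exists and is unique. As in [6], it shares the conditional laws of the prior given $(\mathsf p,\mathsf q)$. It remains to describe the law $\pi^\varepsilon$ of this pair.

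**Lemma 1.** *Let $I$ be a relatively open subinterval of $[0,1]$. Let $\Pi$ be a measure on the pairs with $s<t$, $s\in I$, and either $t\in I$ or $q=\diamond$. Let $G>0$ be a function of these pairs. Suppose that for every $\tau\in I\cap(0,1)$:*

*a) on $\{s<\tau<t\}$, $\Pi$ is $G$ times a product of $\sigma$-finite measures;*

*b) $\Pi(s<\tau_1,\ t>\tau_2)>0$ for some $\tau_1<\tau<\tau_2$.*

*Then $\Pi=G\,\alpha^+\otimes\alpha^-$ on $\{s<t\}$, with factors unique up to reciprocal constants.*

*Proof.* A nonzero product measure determines its factors up to reciprocal constants. The rectangles in a) for the times in $(\tau_1,\tau_2)$ all contain the rectangle in b). If their first factors are normalized to agree on $\{s<\tau_1\}$, both factors therefore agree wherever two of them are defined. This normalization continues uniquely along the interval $I\cap(0,1)$. Countably many of the rectangles cover $\{s<t\}$. ∎

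We use the following standard fact [20, Thm. 2.1]. If a reference law is equivalent to the product of two marginals, and some coupling of them has finite relative entropy, then the density of the minimizing coupling is a product of two functions.

The restriction of $\pi^\varepsilon$ to $\{s<\tau<t\}$ is optimal for its own marginals. The fact applies on the product of the sets where these marginals have positive density, and gives a) with $G=r$. Condition b) follows from (A2), because
$$\pi^\varepsilon(s<\tau_1,\ t>\tau_2)\ge\mu(s<\tau_1)-\nu(t\le\tau_2).$$
Thus $\pi^\varepsilon$ has a density $a(p)r(p,q)b(q)$ with respect to $\lambda\otimes(dq+\delta_\diamond)$. We normalize $b(\diamond)=1$ if $N(1)>0$; otherwise $b(\diamond)=0$. Set
$$\varphi(p)=\int_{t>s}r(p,q)b(q)\,dq+r(p,\diamond)b(\diamond),\qquad \hat\varphi(q)=\int_{s<t}a(p)r(p,q)\,\lambda(dp),$$
with $\varphi(1,\cdot)=b(\diamond)$ and $\hat\varphi(0,\cdot)=a(0,\cdot)$. The marginal constraints are the integral form of the Schrödinger system
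$$-\partial_t\varphi-\tfrac\varepsilon2\Delta\varphi+V\varphi=\frac{Q^-}{\hat\varphi},\qquad \partial_t\hat\varphi-\tfrac\varepsilon2\Delta\hat\varphi+V\hat\varphi=\frac{Q^+}{\varphi},\qquad \varphi\hat\varphi|_{t=0}=\rho_0 .$$
By (A2), $\varphi>0$ for $t<1$ and $\hat\varphi>0$ for $t>0$. The density of living particles at $w=(\tau,y)$ is
$$\rho^\varepsilon(w)=\varphi(w)\hat\varphi(w)=\int_{s<\tau<t}\frac{r(p,w)\,r(w,q)}{r(p,q)}\,d\pi^\varepsilon .\tag{2}$$
It has mass $N(\tau)$ at time $\tau$, so both factors are finite almost everywhere.

The joint density of being created at $p$ and alive at $w$ is $a(p)r(p,w)\varphi(w)$. Hence, with $k^\varepsilon=b/\varphi=Q^-/\rho^\varepsilon$,
$$\mathbb E\big[F(\mathsf p,\mathsf q);\,T<1\big]=\mathbb E\int_S^TF\big(\mathsf p,(t,X_t)\big)\,k^\varepsilon(t,X_t)\,dt\tag{3}$$
under $\mathbf P^\varepsilon$, for all $F\ge0$. That is, $k^\varepsilon$ is the posterior killing rate.

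The posterior also has a drift $\beta_t$, constructed in Lemma 3. We denote its energy by $\mathcal E^\varepsilon=\frac12\mathbb E\int_S^T|\beta_t|^2dt$, and its conditional mean given the present state by $u^\varepsilon(t,x)$. For smooth $\varphi$, this is the feedback $\varepsilon\nabla\log\varphi$ of [6].

## III. Establishing the Noiseless Solution

**Problem 2.** Determine $\mathcal W:=\min\int c\,d\gamma$ over the couplings $\gamma$ of $\mu$ and $\nu+N(1)\delta_\diamond$.

The minimum is finite by (A3) and is attained by lower semicontinuity. We regard a plan as a law on paths: killed particles move at constant velocity, and survivors stay at rest. Accordingly, we may place the end of a survivor created at $(s,x)$ at the point $(1,x)$.

With this convention, an optimal $\gamma$ is also optimal between its own marginals on $\mathcal D$. An optimal plan of finite cost for a lower semicontinuous $c\ge0$ is carried by a $c$-cyclically monotone set [21]. Let $\Gamma$ be such a set, chosen $\sigma$-compact so that the constructions below are measurable. Each $(p,q)\in\Gamma$ with $s<t$ spans an open segment in $\mathcal D$. On each straight line, take the union of the segments lying on it, and call its connected components *rays*.

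If rays $\omega_1,\dots,\omega_j$ are defined on $[\tau_1,\tau_2]$, and $\omega_{j+1}=\omega_1$, then
$$\sum_i|\omega_i(\tau_2)-\omega_i(\tau_1)|^2\le\sum_i|\omega_{i+1}(\tau_2)-\omega_i(\tau_1)|^2 .\tag{4}$$
To see this, allow arbitrary forward steps $p\to q$ at price $c(p,q)$, and backward steps $q\to p$ at price $-c(p,q)$ when $(p,q)\in\Gamma$. By cyclical monotonicity and the triangle inequality, no closed circuit has negative price. Any piece of a segment can be traveled backward for minus its action: go forward to the end, back to the start, and forward again. A compact piece of a ray consists of finitely many such pieces. Going backward along each $\omega_i$ and then forward to $\omega_{i+1}(\tau_2)$ gives (4).

We draw three consequences, using classical facts from [22], [23].

- Two rays defined on $[\tau-\delta,\tau+\delta]$ satisfy $\delta|\dot\omega_1-\dot\omega_2|\le|\omega_1(\tau)-\omega_2(\tau)|$. So distinct rays are disjoint, and the velocity of these rays is a Lipschitz function $v(\zeta)$ of $\zeta=\omega(\tau)$.
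- By Rockafellar's theorem, $\zeta+\delta v(\zeta)$ lies in the subdifferential of a convex function. By Alexandrov's theorem, $Dv$ is symmetric almost everywhere.
- Letting $\tau_1\downarrow0$ shows that $\omega(0)\mapsto\omega(\tau_2)$ is a monotone relation, hence single-valued almost everywhere. So at most one ray starts from almost every point $(0,x)$.

A Lipschitz map agrees with a $C^1$ map off a set of small measure. After discarding null sets of labels, we can therefore split the rays into countably many *sheets*
$$Y(t,\zeta)=\zeta+(t-\tau_0)v(\zeta),\qquad \zeta\in U,\quad t\in J(\zeta).$$
Here $U$ is compact and of positive measure, $v\in C^1(\mathbb R^n,\mathbb R^n)$, and $Dv$ is symmetric on $U$. The time interval $J(\zeta)$ includes $0$ if the ray starts then. We arrange that either $v\equiv0$, a *rest sheet*, or $v$ has no zero on $U$. Put
$$M_t=M(t,\zeta)=\mathrm{Id}+(t-\tau_0)Dv(\zeta).$$
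For each $\zeta$, its determinant vanishes for only finitely many $t$.

Lipschitz maps preserve null sets. Hence the discarded rays are $\lambda$-null, and the ends of rays form a Lebesgue-null subset of $\mathcal D$. By the area formula, on a sheet $\mu$ and $\nu$ take the form $\mu_\zeta(ds)\,d\zeta$ and $\nu_\zeta(dt)\,d\zeta$. Their densities are the original ones times $|\det M|$. In particular, $M$ is invertible $\mu$- and $\nu$-almost everywhere. The only possible atom of $\mu_\zeta$ is at $0$, and $\nu_\zeta$ has none.

Almost every particle with $S<T$ is thus created on its own ray, and is killed on it or survives. Disintegrating $\gamma$, we find that the mass alive on the ray $\zeta$ is the continuous function
$$m_\zeta(t)=\mu_\zeta([0,t])-\nu_\zeta([0,t]).$$
The occupation measure of $\gamma$ on $\mathcal D$ has the density
$$\rho\big(t,Y(t,\zeta)\big)=\frac{m_\zeta(t)}{|\det M(t,\zeta)|}\quad\text{on the rays},\qquad\rho=0\quad\text{elsewhere}.\tag{5}$$
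We also write $v(t,x)$ for the velocity of the ray through $(t,x)$.

Call a creation event *active* if it lies on a ray at a time when $m_\zeta>0$. Up to null sets, these are the events at time $0$ and the later events where $\rho>0$. No mass crosses a zero of $m_\zeta$, and the components of $\{m_\zeta>0\}$ have countably many ends. So an active particle almost surely has $S$ and $T$ in the same component, and every other particle has $S=T$.

An optimal plan is called *memoryless* if, for some function $k\ge0$ and all $F\ge0$,
$$\mathbb E\big[F(\mathsf p,\mathsf q);\,T<1,\ \rho(\mathsf q)>0\big]=\mathbb E\int_S^TF\big(\mathsf p,(t,X_t)\big)\,k(t,X_t)\,dt .\tag{6}$$

**Theorem 1.** *Assume (A1)–(A3). Then:*

*i) all solutions of Problem 2 have the same density $\rho$ and the same velocity $v$, and $\mathcal W=\frac12\int\rho|v|^2$;*

*ii) exactly one solution $\gamma^\star$ is memoryless: its active particles move along their rays and are killed at the rate $Q^-/\rho$, and the others are removed when created;*

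*iii) if $Q^+=0$, then $\gamma^\star$ is the only solution.*

*Proof.* Given two solutions, choose $\Gamma$ to carry their average. Formula (5) and the velocity depend only on $\Gamma$ and the data, which gives i). If $Q^+=0$, each $\mu_\zeta$ is a single atom, so the coupling on each ray is determined. This gives the uniqueness in iii).

For ii), consider a component of $\{m_\zeta>0\}$. Along it, $k=Q^-/\rho$ is the density of $\nu_\zeta$ divided by $m_\zeta$, and is locally integrable. Since $dm_\zeta=\mu_\zeta-km_\zeta\,dt$,
$$m_\zeta(t)=m_\zeta(\tau)\,e^{-\int_\tau^tk}+\int_{(\tau,t]}e^{-\int_s^tk}\,\mu_\zeta(ds).$$
Let $\tau$ decrease to the left end of the component, where $m_\zeta$ is zero or equals the initial atom. We see that killing at rate $k$ reproduces $m_\zeta$, and hence $\nu_\zeta$. Outside these components $\mu=\nu$, and we pair each event with itself. The resulting plan is admissible, has cost $\frac12\int\rho|v|^2=\mathcal W$, and satisfies (6).

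Conversely, (6) with $F=F(q)$ forces $k=Q^-/\rho$ on $\{\rho>0\}$. Given an active $\mathsf p$, (6) says that $T$ has hazard rate $k$ along the ray of $\mathsf p$. This determines the plan. ∎

## IV. The Limit of Vanishing Noise

We say that random variables are *bounded in probability* if the probability of exceeding $\kappa$ tends to zero when first $\varepsilon\to0$ and then $\kappa\to\infty$.

**Theorem 2.** *Assume (A1)–(A3). Then, as $\varepsilon\to0$:*

*i) $\mathbf P^\varepsilon$ converges weakly to the law on paths given by $\gamma^\star$, which does not depend on $V$;*

*ii) $\rho^\varepsilon\to\rho$ in $L^1(\mathcal D)$, the killing rates $k^\varepsilon$ converge to $Q^-/\rho$ in $\rho$-measure, and $\sqrt{\rho^\varepsilon}\,u^\varepsilon\to\sqrt\rho\,v$ in $L^2(\mathcal D)$;*

*iii) $|\mathcal E^\varepsilon-\mathcal W|\le C\varepsilon$, and for killed particles with active creation,*
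$$\varepsilon^{-1/2}\,\big|X_T-X_S-(T-S)\,v(\mathsf p)\big|$$
*is bounded in probability.*

We prove iii) first, then the convergence of densities, and then the rest.

### A. A bound on the potentials

The first lemma says that the increments of $-\varepsilon\log\hat\varphi$ exceed $c$ by only $O(\varepsilon)$. For $s>0$ the error does not grow as $t-s\to0$, which is what permits overlapping data. Put
$$\ell(p,q)=\log\big(2+|x|+|z|+t^{-1}\mathbf 1_{\{s=0\}}\big).$$

**Lemma 2.** *Let $\psi:\mathcal D\to[0,\infty]$ be measurable, with $\psi(q)\ge\int r((s,x),q)\,\psi(s,x)\,dx$ whenever $s<t$. There is a function $Z\ge0$, with $\lambda(Z>\kappa)\le Ce^{-\kappa/C}$ for all $\kappa>0$, such that*
$$\log\psi(p)-\log\psi(q)\le c(p,q)/\varepsilon+Z(p)+C\ell(p,q)$$
*whenever $s<t$ and $0<\psi(q)<\infty$. The constant depends only on $n$ and $\|V\|_\infty$.*

*Proof.* Let $R\in\{1,2,4,\dots\}$ and $\mathcal D_R=[0,1]\times B_R$. Let $Z_R(p)$ be the supremum of $\log\psi(p)-\log\psi(q)-c(p,q)/\varepsilon$ over the allowed $q\in\mathcal D_R$, with the extra restriction $t\ge1/R$ when $s=0$. We claim that
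$$\lambda\{p\in\mathcal D_R:Z_R(p)>\kappa\}\le CR^{2n}\big(\theta+\theta^{-n/2}e^{-\kappa}\big),\qquad0<\theta\le1 .\tag{7}$$
With $\theta=e^{-2\kappa/(n+2)}$, the lemma then follows for
$$Z=\sup_R\ \mathbf 1_{\mathcal D_R}\big(Z_R-(n+1)(n+2)\log R\big)_+ .$$

We treat $s>0$ and $s=0$ separately. The graph of $\psi$ has a countable dense subset, and $c$ is continuous for $s<t$. So it suffices to prove (7) when $q$ ranges over a finite ordered set $F$. Put
$$h(p)=\min_{q\in F,\ t>s}\{c(p,q)+\varepsilon\log\psi(q)\},\qquad Z_F=\log\psi-h/\varepsilon ,$$
ignoring points with no later $q$. The *cell* of $q$ consists of the $p\in\mathcal D_R$ whose first minimizer is $q$. For such $p$, let $w=(z-x)/(t-s)$. Let $\sigma=\theta(t-s)$ if $s>0$, and $\sigma=\theta/R$ if $s=0$. Call $p$ *regular* if
$$h(s,x')\ge h(p)-w\cdot(x'-x)-\frac{|x'-x|^2}{2\sigma}\qquad\text{for all }x' .\tag{8}$$

*Regular points.* Since $\sigma\le t-s$, (8) gives
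$$c((s,x'),q)+\varepsilon\log\psi(q)\le h(s,x')+|x'-x|^2/\sigma .$$
The hypothesis on $\psi$ at $q$, together with (1), now yields
$$\int_{B(x,5\sqrt{\varepsilon\sigma})}e^{Z_F(s,x')}dx'\le C\big(\varepsilon(t-s)\big)^{n/2}\le C(R/\theta)^{n/2}\,\big|B(x,\sqrt{\varepsilon\sigma})\big| .$$
By Vitali's covering lemma, the integral of $e^{Z_F}$ over the regular points of each time slice is at most $CR^{2n}\theta^{-n/2}$. This gives the second term in (7).

*Irregular points with $s>0$.* Let $p^-$ lie in the cell of $q$, and put $p=q+(p^--q)/(1+\theta)$. For $p'=(s,x')$, the triangle inequality gives
$$c(p^-,p')+h(p')\ge h(p^-)=c(p^-,p)+c(p,q)+\varepsilon\log\psi(q).$$
Taking $p'=p$ shows that $q$ is a minimizer at $p$, and that every minimizer at $p$ is one at $p^-$. So $p$ lies in the same cell. For general $p'$, the inequality is (8). Thus a fraction at least $(1+\theta)^{-n-1}$ of each cell is regular.

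*Irregular points with $s=0$.* Given $x^-\in B_R$, let $x$ minimize $h(0,\cdot)+|\cdot-x^-|^2/(2\sigma)$, and let $q$ be the first minimizer at $(0,x)$. The first-order condition is $x-x^-=\sigma(z-x)/t$. Hence $x$ lies between $x^-$ and $z$, so it is in $B_R$, and minimality is exactly (8). On each cell, $x\mapsto x^-$ is a homothety of ratio $1+\sigma/t\le1+\theta$. So the regular points fill a fraction at least $(1+\theta)^{-n}$ of $B_R$.

In both cases the irregular points have measure at most $C\theta R^n$, which proves (7). ∎

Apply the lemma to $\hat\varphi$, and to $\varphi$ with time reversed. For $s<t$ we obtain
$$\begin{aligned}\log\hat\varphi(p)-\log\hat\varphi(q)&\le c(p,q)/\varepsilon+\hat Z(p)+C\ell(p,q),\\ \log\varphi(q)-\log\varphi(p)&\le c(p,q)/\varepsilon+Z(q)+C\ell(p,q).\end{aligned}\tag{9}$$
If there are survivors, the second line holds at $t=1$ with $Z=0$, because $\varphi(1,\cdot)=1$ and $\varphi\ge e^{-\|V\|_\infty}$.

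For $y,m\ge0$ we have $ym\le m\log^+m+e^y-1$. With (A1), this gives
$$\int\hat Z\,d\mu+\int Z\,d\nu+\int\ell\,d\gamma^\star\le C .\tag{10}$$
For the last term we use the first moments and the bound $\frac12Q^-\log\frac1t\le Q^-\log^+(Q^-e^{|z|})+e^{-|z|}t^{-1/2}$.

### B. The control energy

**Lemma 3.** *We have $|\mathcal E^\varepsilon-\mathcal W|\le C\varepsilon$ and*
$$\int\big[c(p,q)/\varepsilon+\log\varphi(p)-\log\varphi(q)\big]\,d\gamma^\star\le C .\tag{11}$$

*Proof.* Condition on $\mathsf p=p$, and put $e_t=\exp(-\int_s^tV)$. The posterior law of the path and $T$ is Wiener measure weighted by
$$\varphi(p)^{-1}e_t\,\big[b(t,X_t)\,dt+\varphi(1,X_1)\,\delta_1(dt)\big].$$
On $\{T>t\}$, the path up to time $t$ therefore has the density $A_t=e_t\varphi(t,X_t)/\varphi(p)$.

Under Wiener measure, $A_t+\int_s^tk^\varepsilon A$ is a martingale. So $A$ has a continuous version, which is positive for $t<1$. By martingale representation, $L_t=A_t\exp\int_s^tk^\varepsilon$ is the stochastic exponential of $\varepsilon^{-1/2}\int\beta\cdot dW$ for some predictable $\beta$. By Girsanov's theorem, the posterior has drift $\beta$ up to time $T$, and under it
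$$\log L=\mathcal M+\tfrac12\langle\mathcal M\rangle,\qquad\langle\mathcal M\rangle=\varepsilon^{-1}\textstyle\int|\beta|^2,$$
for a local martingale $\mathcal M$.

Thus $1/L$ is a positive supermartingale under the posterior. It follows that $\log L_T$ has an integrable negative part. Conditional Jensen's inequality at localizing times gives $\mathbb E\log L_T\ge\frac12\mathbb E\langle\mathcal M\rangle_T$. Since $V\ge0$ and $\mathbb E\int_S^Tk^\varepsilon\le1$,
$$\mathcal E^\varepsilon/\varepsilon-1\le\mathbb E\big[\log\varphi(T,X_T)-\log\varphi(S,X_S)\big].\tag{12}$$
The same argument applies backward in time from $(T,X_T)$, with $a,\hat\varphi$ in place of $b,\varphi$. The reversed path has a drift $-\hat\beta$, whose energy $\hat{\mathcal E}^\varepsilon$ satisfies
$$\hat{\mathcal E}^\varepsilon/\varepsilon-1\le\mathbb E\big[\log\hat\varphi(S,X_S)-\log\hat\varphi(T,X_T)\big].\tag{13}$$

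We next replace $\mathbf P^\varepsilon$ by $\gamma^\star$ on the right. The logarithms need not be integrable, so we first truncate them to $[-j,j]$. The positive and negative parts of the truncated differences increase with $j$. The negative parts have an integrable bound under $\mathbf P^\varepsilon$, as just shown. The positive parts have one under $\gamma^\star$, by (9) and (10). We may therefore let $j\to\infty$ under both laws.

In (12), the two truncated expectations coincide, because the marginals agree and $\varphi(1,\cdot)$ is constant. Hence
$$\mathcal E^\varepsilon/\varepsilon-1\le\int[\log\varphi(q)-\log\varphi(p)]\,d\gamma^\star\le\mathcal W/\varepsilon+C .\tag{14}$$
In (13), the final densities of survivors may differ. If there are survivors, their density is $\rho_1^\varepsilon=\hat\varphi(1,\cdot)$ under $\mathbf P^\varepsilon$, and some $\rho_1\le\rho_0+\int_0^1Q^+ds$ under $\gamma^\star$. The resulting error is at most
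$$\int\rho_1\log^+\rho_1^\varepsilon+\int\rho_1^\varepsilon\log^-\rho_1^\varepsilon\le C .$$
Indeed, $\rho_1\log^+\rho_1$ is integrable by Jensen's inequality, and $\rho_1^\varepsilon$ has bounded mass and first moment. So $\hat{\mathcal E}^\varepsilon\le\mathcal W+C\varepsilon$.

Finally, let $\chi$ be smooth with bounded derivatives and $\partial_t\chi+\frac12|\nabla\chi|^2\le0$. Average Itô's formulas for the forward and backward paths. The Laplacians cancel, leaving
$$\mathbb E\big[\chi(T,X_T)-\chi(S,X_S)\big]=\mathbb E\int_S^T\Big(\partial_t\chi+\tfrac12(\beta+\hat\beta)\cdot\nabla\chi\Big)dt\le\tfrac12(\mathcal E^\varepsilon+\hat{\mathcal E}^\varepsilon).$$
The supremum of the left side over $\chi$ is at least the optimal $c$-cost between the laws of $(S,X_S)$ and $(T,X_T)$, which is at least $\mathcal W$. To see this, note that $c$ is the increasing limit of the Lipschitz costs
$$c_j(p,q)=\sup\big\{(y_0,y)\cdot(q-p):\ y_0+\tfrac12|y|^2\le0,\ |(y_0,y)|\le j\big\}.$$
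Each $c_j$ satisfies the triangle inequality. Its Kantorovich dual [22] thus runs over the $\chi$ with $\chi(q)-\chi(p)\le c_j(p,q)$, and their mollifications are admissible above.

Hence $2\mathcal W\le\mathcal E^\varepsilon+\hat{\mathcal E}^\varepsilon$, so $\mathcal E^\varepsilon\ge\mathcal W-C\varepsilon$. Both claims now follow from (14). ∎

Every limit point of $\pi^\varepsilon$ solves Problem 2. Indeed, the action from $\mathsf p$ to $(T,X_S+\int_S^T\beta)$ has mean at most $\mathcal E^\varepsilon$. This point differs from $(T,X_T)$ by $O(\sqrt\varepsilon)$ in $L^2$, and $c$ is lower semicontinuous.

### C. Particles end near their rays

**Lemma 4.** *Let $\Xi=X_T-X_S-(T-S)v(\mathsf p)$. On the event that $\mathsf p$ is active and $T<1$, the variable $|\Xi|/\sqrt\varepsilon$ is bounded in $\mathbf P^\varepsilon$-probability.*

*Proof.* Let $(p',q')$ be a pair of $\gamma^\star$ with $p'=(s,x')$ active, so that $t'>s$. Apply the second line of (9) to $q'$ and a point $p=(s,x)$ with $|x-x'|\le1$. With $d=x'-x$, this gives
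$$\log\varphi(p')-\log\varphi(p)\le D(p',q')+\frac{v(p')\cdot d}\varepsilon+\frac{|d|^2}{2\varepsilon(t'-s)} .$$
Here $D$ is the integrand of (11) plus $Z(q')+C\ell(p',q')$. By (9)–(11), $D\ge0$ and its integral over these pairs is at most $C$.

Let $\Lambda(p')$ be a conditional median of $D+1/(t'-s)$ given $p'$. Then $\Lambda$ is bounded in $\mu$-probability on the active set, and
$$\log\varphi(p')-\log\varphi(p)\le v(p')\cdot d/\varepsilon+\Lambda(p')\big(1+|d|^2/\varepsilon\big).\tag{15}$$

It suffices to work on one sheet. Let $p=(s,Y(s,\zeta))$ be the creation event, and take $p'=(s,Y(s,\zeta\pm\sqrt\varepsilon\,\mathbf e_i))$, where the $\mathbf e_i$ are the coordinate vectors. Translations are continuous in $L^1$. So, outside an event of vanishing probability, $p'$ is an active point of the sheet where (15) holds, and $\Lambda(p')$ is bounded in probability. Moreover,
$$d=\sqrt\varepsilon\,\big(\pm M_s\mathbf e_i+o(1)\big),\qquad v(p')-v(p)=O(\sqrt\varepsilon).$$

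Given $p$, the density of $\mathsf q$ is $r(p,q)b(q)/\varphi(p)$. Therefore
$$\mathbb E\Big[\frac{r(p',\mathsf q)}{r(p,\mathsf q)};\,T<1\ \Big|\ \mathsf p=p\Big]\le\frac{\varphi(p')}{\varphi(p)} .$$
By (1), the ratio on the left is at least
$$\exp\Big(-\|V\|_\infty+\frac{v(p)\cdot d}\varepsilon+\frac{d\cdot\Xi-|d|^2/2}{\varepsilon(T-S)}\Big).$$
By (15) and Markov's inequality, the last fraction is bounded above in probability. Since $T-S\le1$, so is $d\cdot\Xi/\varepsilon$. This holds for all $2n$ choices of $d$, and $M_s$ is invertible almost surely. ∎

### D. Magnifying the bridge

**Lemma 5.** *$\rho^\varepsilon\to\rho$ in $L^1(\mathcal D)$.*

*Proof.* We may pass to subsequences freely. Let $\pi^\varepsilon\to\gamma$, which is optimal, and build the sheets from a set $\Gamma$ carrying $\gamma$.

Fix a sheet and a rational time. Let $I(\zeta)$ be the component of $\{m_\zeta>0\}$ containing that time, or the empty set if there is none. Put
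$$E=\{(t,Y(t,\zeta)):\zeta\in U,\ t\in I(\zeta)\}.$$
Countably many such sets cover $\{\rho>0\}$, and $\int\rho^\varepsilon=\int_0^1N=\int\rho$. It therefore suffices to show that $\int_E(\rho-\rho^\varepsilon)_+\to0$. From now on $\mu_\zeta$ and $\nu_\zeta$ are restricted to $I(\zeta)$, which does not change $m_\zeta$ there.

*Step 1: localization.* Restrict $\pi^\varepsilon$ to $E\times E$, or to $E\times(E\cup\{\diamond\})$ on a rest sheet. Let $\tilde\pi^\varepsilon$ be this restriction in the coordinates $(s,\zeta_1;t,\zeta_2)$.

The marginals of $\pi^\varepsilon$ are fixed. By Lusin's theorem, $(f(\mathsf p),g(\mathsf q))$ converges in law for all Borel maps $f,g$. Under $\gamma$, particles stay in their components, and survivors lie on rest sheets. Hence the first marginal of $\tilde\pi^\varepsilon$, and the second away from $\diamond$, converge in total variation to $\mu_\zeta(ds)\,d\zeta$ and $\nu_\zeta(dt)\,d\zeta$. Also, $\zeta_2-\zeta_1\to0$ in measure. Since
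$$\Xi=Y(t,\zeta_2)-Y(t,\zeta_1)=M(t,\zeta_2)(\zeta_2-\zeta_1)+o(|\zeta_2-\zeta_1|)$$
and $M$ is invertible $\nu$-almost everywhere, Lemma 4 gives
$$\lim_{\kappa\to\infty}\limsup_{\varepsilon\to0}\ \tilde\pi^\varepsilon\big(|\zeta_2-\zeta_1|>\kappa\sqrt\varepsilon\big)=0 .\tag{16}$$

*Step 2: a stationary limit.* Choose $\zeta$ uniformly at random in $U$. Let $\Pi^\varepsilon_\zeta$ be $\varepsilon^{-n/2}$ times the image of $\tilde\pi^\varepsilon$ under
$$\xi=(\zeta_1-\zeta)/\sqrt\varepsilon,\qquad\eta=(\zeta_2-\zeta)/\sqrt\varepsilon ,$$
with $s$, $t$ and $\diamond$ unchanged. Its expected mass over $\{\xi\in A\}$ is at most $|A|/|U|$. So, along a subsequence, $(\zeta,\Pi^\varepsilon_\zeta)$ converges in law to some $(\zeta,\Pi)$, for the vague topology on measures.

By Skorokhod's representation, we may assume that $(\zeta_\varepsilon,\Pi^\varepsilon_{\zeta_\varepsilon})\to(\zeta,\Pi)$ almost surely, with every $\zeta_\varepsilon$ uniform on $U$. By Lusin's theorem again, any fixed measurable function of $(t,\zeta_\varepsilon)$ converges in measure to its value at $(t,\zeta)$. The limit has four properties.

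(a) *The law of $(\zeta,\Pi)$ is invariant under the shifts $(\xi,\eta)\mapsto(\xi+h,\eta+h)$ of $\Pi$.* Such a shift replaces $\zeta$ by $\zeta-\sqrt\varepsilon h$, which changes its law by $o(1)$ in total variation.

(b) *The first marginal of $\Pi$ is $\mu_\zeta(ds)\,d\xi$, and the second is $\nu_\zeta(dt)\,d\eta$ away from $\diamond$.* By Step 1 and the continuity of translations, the marginal densities of $\Pi^\varepsilon_\zeta$ converge to these in $L^1_{\rm loc}$, in the mean over $\zeta$. By (16), no mass escapes to $|\eta-\xi|=\infty$.

(c) *On each rectangle $\{s<\tau<t\}$, $\Pi$ is a product measure times*
$$G=(t-s)^{-n/2}\exp\Big(-\frac{(\eta-\xi)\cdot M_sM_t(\eta-\xi)}{2(t-s)}\Big),\qquad G(\cdot,\diamond)=1 .$$
To check this, put $y_t(\xi)=[Y(t,\zeta+\sqrt\varepsilon\xi)-Y(t,\zeta)]/\sqrt\varepsilon$, which tends to $M_t\xi$ locally uniformly. Then
$$\frac{c(p,q)}\varepsilon=\frac{(t-s)|v(\zeta)|^2}{2\varepsilon}+\frac{v(\zeta)\cdot(y_t(\eta)-y_s(\xi))}{\sqrt\varepsilon}+\frac{|y_t(\eta)-y_s(\xi)|^2}{2(t-s)} .$$
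The first two terms separate into functions of $(s,\xi)$ and $(t,\eta)$. For the third, the symmetry of $H=Dv(\zeta)$ gives
$$\frac{|M_t\eta-M_s\xi|^2}{t-s}=\frac{(\eta-\xi)\cdot M_sM_t(\eta-\xi)}{t-s}+\eta\cdot HM_t\eta-\xi\cdot HM_s\xi .$$
The expectations in (1) tend to $\exp(-\int_s^tV(\tau,Y(\tau,\zeta))\,d\tau)$, which also separates. On a rest sheet this is the only nonconstant separated factor, so $\diamond$ fits the same factorization.

Thus $\Pi^\varepsilon_\zeta$ is a product measure times a kernel that tends to $G$, locally uniformly on $\{s<t\}$ and uniformly in $\zeta$. Vague limits of product measures are product measures, which proves (c).

(d) *For every $\tau\in(0,1)$,*
$$\liminf_{\varepsilon\to0}\rho^\varepsilon\big(\tau,Y(\tau,\zeta_\varepsilon)\big)\ge\int_{s<\tau<t}B_\tau\,d\Pi .\tag{17}$$
Here $B_\tau>0$ is the value at the origin of the Gaussian density with mean and covariance
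$$\frac{(t-\tau)M_s\xi+(\tau-s)M_t\eta}{t-s}\qquad\text{and}\qquad\frac{(\tau-s)(t-\tau)}{t-s}\,\mathrm{Id}.$$
For $q=\diamond$, the mean is $\xi$ and the covariance is $(\tau-s)\,\mathrm{Id}$. Indeed, $\varepsilon^{n/2}$ times the integrand in (2) tends to $B_\tau$ locally uniformly, and the pairs discarded in Step 1 contribute a nonnegative amount.

*Step 3: no particle is killed instantly.* Let $F\ge0$ be a function of $(\zeta,\Pi)$ and of a pair, unchanged when $\Pi$ and the pair are shifted together. Write
$$\langle F\rangle_\Pi=\mathbb E\int F\,\mathbf 1_{\{\xi\in[0,1)^n\}}\,d\Pi .$$
If $F$ vanishes for $q=\diamond$, we may replace $\xi$ by $\eta$ in the indicator. This is the mass-transport principle. It follows from (a) by splitting the integral according to the unit cube that contains the other variable.

For rational $\tau_1<\tau_2$, consider the shift-invariant event on which
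$$\mu_\zeta([0,\tau_1))>\nu_\zeta([0,\tau_2])\qquad\text{and}\qquad\Pi(s<\tau_1,\ t>\tau_2)=0 .$$
On this event, all mass created before $\tau_1$ is killed by time $\tau_2$. By (b) and the principle, the event has probability zero. Since $m_\zeta$ is positive on $I(\zeta)$ and the cumulative masses are continuous, condition b) of Lemma 1 holds almost surely on all of $I(\zeta)\cap(0,1)$.

In particular, the right side of (17) is positive there. So $k^\varepsilon=Q^-/\rho^\varepsilon$ is bounded in $\nu$-probability on $E$. By (3),
$$\pi^\varepsilon(q\in E,\ t-s<\delta)\le\nu(E\cap\{k^\varepsilon>\kappa\})+\kappa\delta .$$
Letting $\varepsilon\to0$, then $\delta\to0$, then $\kappa\to\infty$, we obtain $\Pi(s=t)=0$ almost surely. By (c) and Lemma 1,
$$\Pi=G\,\alpha^+\otimes\alpha^-\quad\text{on }\{s<t\}.$$

*Step 4: $\Pi$ itself is shift invariant.* Fix $h\in\mathbb R^n$, and mark shifts by a subscript $h$. The marginals of $\Pi$ are $\alpha^\pm$ times positive functions. By (b), $\alpha^\pm_h$ is therefore equivalent to $\alpha^\pm$. Put
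$$f=\log\frac{d\alpha^+_h}{d\alpha^+},\qquad g=-\log\frac{d\alpha^-_h}{d\alpha^-},\qquad g(\diamond)=0 .$$
These functions do not depend on the normalization of $\alpha^\pm$. Defined through ratios of masses of small balls, they are measurable in $(\zeta,\Pi)$ and shift together with $\Pi$. Since $G$ is shift invariant, $\Pi_h=e^{f-g}\,\Pi$.

Both $\Pi$ and $\Pi_h$ have the marginals (b). Hence $\langle\arctan f\rangle_{\Pi_h}=\langle\arctan f\rangle_\Pi$. By the mass-transport principle, the same holds for $\arctan g$. Subtracting,
$$\big\langle(\arctan f-\arctan g)\,(e^{f-g}-1)\big\rangle_\Pi=0 .$$
The integrand is positive unless $f=g$. So $\Pi_h=\Pi$ almost surely. This holds for all rational $h$ at once, and then for all $h$ by continuity.

*Step 5: the density.* By Step 4, $\Pi$ is the integral over $h\in\mathbb R^n$ of the shifts of a finite measure carried by $\{\xi=0\}$. By (b), this measure has the time marginals $\mu_\zeta$ and, away from $\diamond$, $\nu_\zeta$. It thus gives mass $m_\zeta(\tau)$ to $\{s<\tau<t\}$.

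Since $M_t$ is affine in $t$, a shift by $h$ moves the mean of $B_\tau$ by $M_\tau h$. Integrating over $h$, we get
$$\int_{s<\tau<t}B_\tau\,d\Pi=\frac{m_\zeta(\tau)}{|\det M_\tau|}=\rho\big(\tau,Y(\tau,\zeta)\big)$$
for almost every $\tau\in I(\zeta)$. By (17), $(\rho-\rho^\varepsilon)_+\to0$ in $\rho$-measure on $E$. Dominated convergence finishes the proof. ∎

### E. Proof of Theorem 2

Lemmas 3 and 4 give iii). Lemma 5 gives the first two claims of ii).

For i), let $\pi^\varepsilon\to\gamma$ along a subsequence. Given $(\mathsf p,\mathsf q)$, the path has density at most $e^{\|V\|_\infty}$ relative to a Brownian bridge, or to a free Brownian path for survivors. Its uniform distance from the corresponding straight path is thus $O(\sqrt\varepsilon)$ in $L^2$. So $\mathbf P^\varepsilon$ converges to the law on paths given by $\gamma$.

Apply (3) to $F\rho^\varepsilon/(\rho^\varepsilon+Q^-)$, with $F$ bounded and continuous and the fraction evaluated at the second argument. The law of $\mathsf q$ is fixed, and the occupation densities converge in $L^1$. Approximating the limiting fractions by continuous functions, we obtain under $\gamma$
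$$\mathbb E\Big[F(\mathsf p,\mathsf q)\frac{\rho}{\rho+Q^-}(\mathsf q);\,T<1\Big]=\mathbb E\int_S^TF\big(\mathsf p,(t,X_t)\big)\frac{Q^-}{\rho+Q^-}(t,X_t)\,dt .$$
This is an equality of measures, so it extends to all measurable $F\ge0$ and yields (6). By Theorem 1, $\gamma=\gamma^\star$. This proves i).

It remains to treat the control. Let $\bar\beta$ be the average of $\beta$ over $[S,T]$. Then
$$2\mathcal E^\varepsilon=\mathbb E\,(T-S)|\bar\beta|^2+\mathbb E\int_S^T|\beta-\bar\beta|^2dt .$$
By the argument after Lemma 3, the first term has lower limit at least $2\mathcal W$. So the second tends to zero. For a continuous compactly supported field $\chi$, it follows that
$$\int\chi\cdot u^\varepsilon\rho^\varepsilon=\mathbb E\Big[\frac{X_T-X_S}{T-S}\cdot\int_S^T\chi(t,X_t)\,dt\Big]+o(1)\longrightarrow\int\chi\cdot v\rho .$$
The first moments supply the uniform integrability needed here.

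Since $\sqrt{\rho^\varepsilon}\to\sqrt\rho$ in $L^2$, every weak limit of $\sqrt{\rho^\varepsilon}u^\varepsilon$ equals $\sqrt\rho\,v$ on $\{\rho>0\}$. Also,
$$\limsup_{\varepsilon\to0}\int\rho^\varepsilon|u^\varepsilon|^2\le2\mathcal W=\int\rho|v|^2 .$$
Hence the limit vanishes elsewhere, and the convergence is strong. ∎

## V. Examples

Let $h$ be a bounded, compactly supported probability density, and put $h_t(x)=(1+t)^{-n}h(x/(1+t))$. Take a constant $V$ and
$$\rho_0=0,\qquad Q^+(t,\cdot)=2(1-t)\,h_t,\qquad Q^-(t,\cdot)=2t\,h_t .$$
Sources and sinks have the same support, and $N(t)=2t(1-t)$. To verify (A3), take $(S,T)$ uniform on $\{s<t\}$. Partition space into cubes of side $\sqrt{T-S}$, pick one according to $h$, and draw $X_S/(1+S)$ and $X_T/(1+T)$ independently from $h$ conditioned on that cube.

The function $\chi=|x|^2/(2(1+t))$ satisfies $\chi(q)-\chi(p)\le c(p,q)$, with equality exactly along the lines $x=(1+t)\zeta$. So a plan is optimal precisely when it keeps $\zeta$ fixed and has $S\le T$. All such plans have
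$$\rho=Nh_t,\qquad v=\frac x{1+t},\qquad\mathcal W=\frac16\int|\zeta|^2h(\zeta)\,d\zeta .$$
Removing the oldest particle first gives $T=\sqrt{2S-S^2}$. Another optimal plan removes half of all particles at the instant of their creation. By Theorem 2, the bridges select the killing rate $1/(1-t)$. In the limit, $(S,T)$ is uniform on the triangle $\{0<s<t<1\}$ and independent of $\zeta$.

The assumption of spatial densities cannot simply be dropped. Let all creation and killing occur at the origin, at times uniform on $[0,\frac13]$ and $[\frac23,1]$ respectively, with constant $V$ and no survivors. The relative entropy is then infinite, but the Schrödinger system still defines a coupling of the times. It has the form
$$a(s)\,(t-s)^{-n/2}\,b(t)$$
and does not depend on $\varepsilon$. The limiting paths rest at the origin, so a memoryless limit would make $S$ and $T$ independent. This coupling does not. For data of finite entropy, the spreading over neighboring rays in Step 5 removes the effect of the factor $(t-s)^{-n/2}$.

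## VI. Conclusions

For a Brownian prior and data satisfying (A1)–(A3), bridges with spatio-temporal sources and sinks have a noiseless limit. Its density and velocity are fixed by a transport problem. The remaining freedom is resolved by the feedback killing rate $Q^-/\rho$, and the corresponding quantities for positive noise converge to these strongly. The case without creation answers the question of [6] for this prior.

We have not treated state-dependent drift or diffusion coefficients, and the proof gives no rate for the convergence of the densities. It would also be of interest to determine how the memory of the limit depends on the dimension of singular data.
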